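# Process Placement with Node-Dependent Prices on Trees of Branching Depth b Has Integrality Gap Θ(log b)

Claude

*Autonomous unpublished manuscript*

*Abstract—* **On an uncapacitated tree network whose nodes all charge the same execution price, communicating processes can be placed optimally by local migrations. We study the case where the price of a process depends on its node, which is the metric labeling problem on tree metrics. For trees with at most $b$ branching nodes on every root-to-leaf path, we prove that the worst-case integrality gap of the earthmover relaxation is $\Theta(\log b)$. Under the Unique Games Conjecture, this is also the best approximation ratio achievable in polynomial time. The hard networks have unit-length links and give a gap of $\Omega(\log\log N)$ on $N$ nodes. For arbitrary trees this bound is tight up to a square: we give a randomized $O((\log\log N)^2)$-approximation.**

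## I. INTRODUCTION

The owner of a cloud application pays for executing its processes and for the traffic between them. The two charges pull in different directions. Traffic is cheapest when communicating processes stay together, whereas execution is cheapest when each process goes to the server that suits it best.

Tziritas, Khan, Xu and Hong [1] studied this problem on tree networks, with an execution cost that is the same on every node. The execution charge is then a constant, and their local min-cut migrations reach an optimal assignment. Real servers differ in hardware and in price, and some cannot host a given process at all. With such differences the problem is NP-hard already on a star, where it contains multiway cut.

One might still hope for a constant approximation ratio. Paths can be solved exactly, and hierarchically well-separated trees admit a constant ratio. For general trees, however, the best published guarantee that we know is the $O(\log N)$ ratio that holds for every $N$-node network.

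We therefore address the following problem: *given an uncapacitated tree network in which the execution price of each process depends on its node, how closely can the cheapest assignment be approximated?*

Our main result is a lower bound (Theorem 1). For trees of branching depth $b$, the standard linear relaxation can have an integrality gap of $\Omega(\log b)$. Under the Unique Games Conjecture (UGC), no polynomial-time algorithm does better. A rounding algorithm matches this bound (Theorem 2). In terms of size, the gap is $\Theta(\log\log N)$ for trees with $b\le\log_2N$. For unrestricted trees we do not obtain the exact order, and we place it between $\Omega(\log\log N)$ and $O((\log\log N)^2)$.

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm. Section V proves the lower and upper bounds, and Section VI concludes.

## II. RELATED WORK

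Stone [2] solved the two-node problem with a minimum cut, and Lee, Lee and Kim [3] solved linear arrays. Exact algorithms for trees require equal prices [1], [4], or prices that are convex along the tree [5]. The parameterized algorithms for tree metrics in [6] also restrict the prices.

With arbitrary prices, the problem is the metric labeling problem of Kleinberg and Tardos [7]. They obtained a constant ratio on hierarchically well-separated trees, which gives $O(\log N)$ on every network through [8]. For trees with unit links, [9] replaces $N$ by the diameter. Chekuri, Khanna, Naor and Zosin [10] introduced the earthmover relaxation and showed that it is exact on paths. For general metrics its gap is $\Omega(\log N)$ [11], and a constant ratio is impossible unless P = NP [12]. These lower bounds do not use tree metrics. Manokaran, Naor, Raghavendra and Schwartz [13] convert gaps of this relaxation into hardness under the UGC. Li and Anantharam [14] study the underlying coupling problem.

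We borrow several ideas. Quantile rounding comes from [10], and correlated sampling from [7], [14]. Our use of path decompositions follows Matoušek's embedding of trees [15]. The duality between gaps and roundings is standard [16]. The fact that the three uniform distributions on pairs from a three-point set cannot all be coupled optimally is also well known [17]. Our lower bound makes this obstruction occur at many distance scales at once.

Compared with these works, this paper contributes:

- An integrality gap for tree networks that is tight in the branching depth, with matching hardness under the UGC.
- An $\Omega(\log\log N)$ gap on trees with unit links.
- A rounding which shows that the gap of every tree is $O((\log\log N)^2)$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network is a rooted tree with $N$ nodes and positive integer link lengths, and $d(x,y)$ is the distance between nodes $x$ and $y$. A node is *branching* if it has at least two children. The *branching depth* $b$ is the largest number of branching nodes on a root-to-leaf path. Nodes have no capacity limits.

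There are $P$ processes. Processes $i$ and $k$ exchange $c_{ik}\ge0$ units of data, and executing process $i$ on node $x$ costs $u_{ix}\ge0$. Traffic between a process and a fixed node is included in $u_{ix}$. A cluster of fully connected servers can be modeled as a star with a prohibitively expensive center.

### B. Problem Formulation

An assignment puts each process $i$ on a node $Y_i$. We minimize

$$\sum_i u_{iY_i}+\sum_{i<k}c_{ik}\,d(Y_i,Y_k).\qquad\text{Eq. 1}$$

For distributions $\mu,\nu$ on the nodes, let $W(\mu,\nu)$ be the least cost of transporting $\mu$ to $\nu$, where moving mass $\varepsilon$ over distance $\ell$ costs $\varepsilon\ell$. The *earthmover relaxation* chooses a distribution $\mu_i$ for each process and minimizes

$$\sum_{i,x}u_{ix}\mu_i(x)+\sum_{i<k}c_{ik}W(\mu_i,\mu_k).\qquad\text{Eq. 2}$$

This is a linear program of polynomial size. The *gap* of a network is the supremum, over all applications, of the ratio between the minima of Eq. 1 and Eq. 2.

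An *$(\alpha,C)$-rounding* of a finite family $\mathcal F$ of distributions consists of jointly distributed random nodes $(Y_\mu)_{\mu\in\mathcal F}$ such that

$$\Pr[Y_\mu=x]\le\alpha\mu(x),\qquad \mathbb E\,d(Y_\mu,Y_\nu)\le C\,W(\mu,\nu)\qquad\text{Eq. 3}$$

for all $x$ and all $\mu,\nu\in\mathcal F$. It multiplies the two terms of Eq. 2 by at most $\alpha$ and $C$ in expectation.

We write $\|\cdot\|$ for the $\ell_1$ norm. The triangle inequality gives, for nonzero nonnegative vectors,

$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\max(\|v\|,\|w\|)}.\qquad\text{Eq. 4}$$

We also use *correlated sampling* [7], [14]. Given shared independent unit exponential variables $E_z$, a distribution $p$ selects the $z$ that minimizes $E_z/p(z)$. The result has law $p$, and distributions $p,p'$ select different elements with probability at most $\|p-p'\|$.

## IV. CORRELATED ROUNDING ALGORITHM (CRA)

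CRA solves Eq. 2 centrally. Each process then rounds its own distribution without further communication. All processes share the random variables, and different steps and recursive calls use independent ones.

### A. Decomposition Mechanism

Partition the nodes into downward paths, called *parts*, so that each root-to-leaf path meets at most $\lambda$ parts. We use two partitions.

- In the *segment partition*, a part continues below a node exactly when that node has one child. Here $\lambda=b+1$ suffices.
- In the *heavy-path partition*, a part continues to a child with the largest subtree. Here $\lambda=1+\lfloor\log_2N\rfloor$ suffices.

CRA receives a connected subtree $S$, initially the whole network, and a distribution $\mu$ on $S$. Let $\mathrm{rad}(S)$ be the largest distance from the top of $S$ to a node of $S$.

**Step 1:** The *spine* consists of the nodes of $S$ in the same part as its top. For any other $v\in S$, let $y(v)$ be its distance from the spine. Let $s(v)$ be its distance from the parent of the top node of its own part, so that $s(v)\le y(v)$. The link above $v$ is *eligible* if $y(v)\le18\lambda s(v)$.

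**Step 2:** Give each eligible link, of length $\ell$ and with lower end $v$, the weight $18\ell/y(v)$. Other links have weight zero. Let $\psi(v)$ be the total weight between the spine and $v$, and draw $\theta$ uniformly from $[0,1)$. Cut every link that leaves the spine, and every link across which $\lfloor\psi+\theta\rfloor$ changes. The components outside the spine are the *cells*.

**Step 3:** Call the spine nodes and the cells *items*. The *foot* $x_z$ of an item $z$ is its nearest spine node, identified with that node's distance from the top of $S$. The *height* $y_z$ is the distance from $z$ to the spine. Select an item by applying a sampler from Section IV-B or IV-C to the item masses $\mu(z)$.

**Step 4:** If the item is a spine node, return it. If it is a cell $R$, recurse on $R$ with the conditional distribution $\mu_R$.

For distinct items put $\hat d(z,z')=|x_z-x_{z'}|+y_z+y_{z'}$, and put $\hat d(z,z)=0$. Write $\mathbb E\hat d$ for the expected distance between the items selected for two inputs. A sampler has *quality* $(\eta,H,V)$ if it has the following properties.

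- **(P1)** It selects $z$ with probability at most $(1+\eta)\mu(z)$.
- **(P2)** Moving mass $\varepsilon$ across a spine link of length $\ell$ gives $\mathbb E\hat d\le H\varepsilon\ell$.
- **(P3)** Moving mass $\varepsilon$ between items $z,z'$ with the same foot gives $\mathbb E\hat d\le V\varepsilon(y_z+y_{z'})$.
- **(P4)** Any inputs $\mu,\nu$ give $\mathbb E\hat d\le V\,\mathrm{rad}(S)\|\mu-\nu\|$.

### B. Single-Foot Sampling Mechanism

With the segment partition, all cells hang from the last spine node. Place each spine node $z$ at the point $x_z$ of the real line, and each cell $z$ at $x_z+2^{\lceil\log_2y_z\rceil}$. Select the point at a shared uniformly random quantile of the resulting distribution. Then select among the items at that point by correlated sampling, in proportion to their masses.

### C. Lottery Sampling Mechanism

With the heavy-path partition, cells may hang anywhere on the spine. Quantile rounding is then expensive, because a small shift of mass changes the selection at every cell that it passes. We first thin out the cells by lotteries in which a winning cell absorbs the mass around it.

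*Intervals.* Let $q=\lceil\log_2\log_2(4N)\rceil$ and $B=4(q+11)$. The intervals of level $j\ge0$ are $[iB^j,(i+1)B^j)$, and each interval of positive level has $B$ children. The *home* $I_z$ of an item is the shortest interval that contains $x_z$ and has length greater than $y_z$. Spine nodes have homes of level zero, and cells have $B\le|I_z|\le By_z$. All homes lie in a top interval of length at most $B\,\mathrm{rad}(S)$, the case of a single node being trivial.

The *own* items of $I$ are those with home $I$. Its *lower* items are those whose homes lie strictly inside $I$.

*Stakes.* For $I$ of positive level, define a continuous function $k:I\to[0,1]$ by going through the children from either end toward the center.

- On the first child, $k=0$.
- On the second child $I'$, it rises from $0$ to $2^{-q}$. It is constant on spine links shorter than $|I'|/(2N)$, and it rises at a uniform rate elsewhere.
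- On each of the next $q$ children, it rises linearly to twice its value.
- From there on, $k=1$.

Thus $k=1$ on the middle half of $I$. Let $\kappa(I')$ be the infimum of $k$ on a child $I'$. The short links cover less than half of a child, so $k$ is $(2/|I'|)$-Lipschitz. A spine link $xx'$ of length $\ell$ inside $I'$ satisfies

$$|k(x)-k(x')|\le\frac{\ell}{|I'|}\Big(\kappa(I')+2^{1-q}\,\mathbf 1\big[|I'|\le2N\ell\big]\Big).\qquad\text{Eq. 5}$$

*Lotteries.* Let $\eta\le1$ be a power of $1/2$. We maintain a mass vector $m$, initially $\mu$. Each interval receives a *bias* $D\le1$, equal to $\eta$ for the top interval. Intervals of positive level are processed from the top down.

At $I$, each own item stakes all its mass, and each lower item $z$ stakes $k(x_z)m(z)$. Let $t$ and $Z$ be the total own and lower stakes. Put $\sigma=t+Z$ and $a=t/\sigma$. If $t=0$, put $a=0$ and leave the masses unchanged. Otherwise, use correlated sampling to choose one of the following outcomes.

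- An own item $z$ *wins* with probability $\frac{m(z)}{\sigma}\big(1+D(1-a)\big)$. It receives the whole pot $\sigma$.
- The lower items win with probability $(1-a)(1-Da)$. They share the pot in proportion to their stakes.

A lower mass is thus multiplied by $1-k$ or by $1+tk/Z$. Finally, each child $I'$ receives bias $\min(1,2D)$ if a fresh shared uniform variable is below $a\kappa(I')$, and bias $D$ otherwise.

*Selection.* Order the items by the centers $c_z$ of their homes, breaking ties in a fixed way. Select the item at a shared uniformly random quantile of the final masses.

Only intervals with own items do any work, so CRA uses polynomially many arithmetic operations.

## V. HARDNESS AND APPROXIMATION RATIO

### A. Hardness

We first construct a tree on which moving a little mass across one link must, on average, disturb a rounding at many distance scales. This holds when $\alpha$ is very close to one. We then compose the tree with itself to allow large $\alpha$. The notation of this subsection is independent of Section IV.

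*Blocks.* Fix an integer $C\ge1$, and put

$$k=201C,\qquad h=6^k,\qquad \eta=1000^{-k}.$$

Let $X$ be the complete ternary tree of depth $h$ with unit links. Its nodes are words over $\{0,1,2\}$.

For $1\le j\le k$ put $r=r_j=6^{j-1}$. A *block* $\Sigma$ of level $j$ consists of a node whose depth $s<h$ is a multiple of $6r$, together with its descendants down to depth $s+6r$. The blocks of each level partition the links.

Inside a block we measure depth from its top. The *interior* consists of the nodes of depth strictly between $0$ and $6r$. The *store* consists of the nodes of depth $4r$. The *class* of a node or link below depth $2r$ is the letter that leads from depth $2r$ to depth $2r+1$ on the way to it. Stores of higher levels lie at absolute depths divisible by $6r$, so they avoid the interior.

*States.* Mass comes in units of a size $\varepsilon$ fixed below. Put $L=200C|X|$ and $A=L|X|$. The store of $\Sigma$ carries the *load*

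$$m_\Sigma=2A\cdot6000^j\,3^{h-s}\varepsilon .$$

Define the integer $n_\Sigma$ by $m_\Sigma=2n_\Sigma3^{4r-1}\varepsilon$. A class is *full* if each of its $3^{4r-1}$ store nodes holds $n_\Sigma$ units.

The block has a cycle of $3n_\Sigma$ states, which starts with classes 0 and 1 full and has three phases.

| Phase | Full at the start | Transfer | Resting class |
|---|---|---|---|
| 0 | 0, 1 | from 1 to 2 | 0 |
| 1 | 0, 2 | from 0 to 1 | 2 |
| 2 | 1, 2 | from 2 to 0 | 1 |

A phase has $n_\Sigma$ steps. In each step, every store node of the source class sends one unit to the node obtained by changing its class letter to the target class. The states at which phases start are the *corners*.

*Random input.* Choose the states of all blocks independently and uniformly. As noise, give each non-root node $x$ another $\xi(x)$ units, chosen independently and uniformly from $\{1,\dots,L\}$. Give the root $A-\sum_x\xi(x)\ge L$ units. The total number of units is fixed, and we let $\varepsilon$ be its reciprocal, so that $\log(1/\varepsilon)=O(h)$.

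Call the resulting distribution $\omega$. It belongs to the finite family $\mathcal F$ of distributions whose masses are multiples of $\varepsilon$ and whose root mass is positive.

The total load of level $j$ is $M_j=2Ah3^h1000^j\varepsilon$. Hence $M_k\ge1/2$, and for every block $\Sigma$ of level $j$,

$$M_j\ge2\eta,\qquad m_\Sigma3^s=6rM_j/h.\qquad\text{Eq. 6}$$

In the next two lemmas, $(Y_\mu)$ is a hypothetical $(1+\eta,C)$-rounding of $\mathcal F$, independent of $\omega$.

*Guards.* In a given phase, the *guard links* of $\Sigma$ are:

- its links between depths $0$ and $r$;
- its links between depths $5r$ and $6r$;
- its links of the resting class between depths $3r$ and $4r$.

Keep the noise and the other states of $\omega$ fixed, and take $\Sigma$ once around its cycle. For each step, count the guard links of that phase on the path between the rounded nodes before and after the step. Let $G_\Sigma$ be the total count.

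**Lemma 1.** *$\mathbb E\,G_\Sigma\ge r\big(\Pr[Y_\omega\text{ is in the store of }\Sigma]-m_\Sigma/100\big)$.*

**Proof.** At a corner, call a node *stray* if it is in the interior but is not a store node of a full class. The lower-level loads in the interior add up to

$$m_\Sigma\sum_{i<j}(6/6000)^{j-i}\le m_\Sigma/999.$$

The noise adds at most $A\varepsilon\le m_\Sigma/12000$. By Eq. 3, the probability that the rounded node is stray at some corner is at most $m_\Sigma/100$.

Suppose that $Y_\omega$ is in the store and that no corner gives a stray node. It suffices to show that $G_\Sigma\ge r$, so assume otherwise.

A path from the store to a node outside the interior contains at least $r$ guard links. So does a path between a store node of the resting class and a store node of another class. The number of guard links on a path obeys the triangle inequality. Hence no two rounded nodes of the same phase are joined by a path of either kind.

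Starting from the state of $\omega$, the next corner therefore gives an interior node, and so a store node of a full class. Repeating the argument, this holds at all three corners. Moreover, the rounded node is in the resting class of a phase at its start if and only if it is in that class at its end.

At each corner, the two full classes are the resting classes of the two adjacent phases. Consequently, the statement "at the start of the phase, the rounded node is in the resting class" changes its truth value from each phase to the next. This is impossible on a cycle of three phases. □

For a link $e$, let $|e|$ be the depth in $X$ of its lower end. Let $\omega^e$ be $\omega$ with one unit moved down across $e$. Measure distances between links at their midpoints. Let $d_j^e(x,y)$ count the links on the $x$–$y$ path whose distance from $e$ lies in $(r_j,10r_j)$, and put

$$f_j(e)=\varepsilon^{-1}\,\mathbb E\,d_j^e(Y_\omega,Y_{\omega^e}).$$

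A number lies in at most two of these ranges, so Eq. 3 gives

$$\sum_{j=1}^k f_j(e)\le2C.\qquad\text{Eq. 7}$$

**Lemma 2.** *$\mathbb E\,G_\Sigma\le\frac92m_\Sigma3^s\sum_{e\in\Sigma}3^{-|e|}\big(f_j(e)+\frac1{200}\big)$.*

**Proof.** Carry out each step by moving one unit at a time, in a fixed order, and one link at a time. Every link $e$ used lies between depths $2r$ and $4r$ and outside the resting class. Every guard link is therefore at a distance in $(r,10r)$ from $e$. By the triangle inequality, $G_\Sigma$ is at most the sum of the values of $d_j^e$ over these single moves.

Fix all states and one single move across $e$. In one order or the other, its two inputs are $\omega+\varepsilon w$ and $(\omega+\varepsilon w)^e$. Here $w$ does not depend on the noise, has entries in $\{-1,0,1\}$, sums to zero and vanishes at the root.

Except with probability $|X|/L=1/(200C)$, the vector $\xi+w$ is again a valid noise vector. The map $\xi\mapsto\xi+w$ is injective, and every single move has expected cost at most $C\varepsilon$. Averaged over the noise, our move thus costs at most $\varepsilon/200$ more than the move from $\omega$ to $\omega^e$ with the same states.

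In one step, a link $e$ carries at most $3^{4r+s-|e|}$ units. Sum over the $3n_\Sigma$ states of $\Sigma$, and average over the other states. The claim follows from $3n_\Sigma\varepsilon3^{4r}=\frac92m_\Sigma$. □

**Lemma 3.** *$\mathcal F$ has no $(1+\eta,C)$-rounding.*

**Proof.** Suppose that it has one. Apply Eq. 3 to the complement of the level-$j$ stores. This shows that $Y_\omega$ lies in one of these stores with probability at least $M_j-\eta\ge M_j/2$. Summing Lemmas 1 and 2 over the blocks of level $j$ and using Eq. 6 gives

$$0.49\,rM_j\le\frac{27rM_j}{h}\sum_e3^{-|e|}\Big(f_j(e)+\frac1{200}\Big).$$

Since $\sum_e3^{-|e|}=h$, we obtain

$$\frac1h\sum_e3^{-|e|}f_j(e)\ge\frac{0.49}{27}-\frac1{200}>\frac1{100}.$$

Summing over $j$ and using Eq. 7 gives $k\le200C$, a contradiction. □

**Lemma 4.** *There is a tree with unit links, branching depth $2^{O(C)}$ and $2^{2^{O(C)}}$ nodes on which some finite family has no $(C,C)$-rounding.*

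**Proof.** Let $X_0$ be a single node, and let $\mathcal F_0$ contain its only distribution. To construct $X_{i+1}$, subdivide each link of $X$ into

$$R_i=4C|X_i|/(\eta\varepsilon^i)$$

unit links. At each original node $z$, attach a copy of $X_i$ by identifying its root with $z$.

For $\mu\in\mathcal F$ and $\nu\in\mathcal F_i$, let $\mu[z,\nu]$ be $\mu$ with its mass at $z$ spread over that copy according to $\nu$. The family $\mathcal F_{i+1}$ consists of all these distributions and all $\mu\in\mathcal F$. By induction, every member of $\mathcal F_i$ has root mass at least $\varepsilon^i$.

We claim that an $(\alpha,C)$-rounding of $\mathcal F_{i+1}$ yields an $(\alpha/(1+\eta/2),C)$-rounding of $\mathcal F_i$. Note that Eq. 3 forces $\alpha\ge1$ and keeps each $Y_\mu$ in the support of $\mu$.

Restricted to $\mathcal F$, the given rounding satisfies the distance condition on $X$, because that condition is invariant under scaling. By Lemma 3 there are $\mu\in\mathcal F$ and $z$ for which the event $\mathcal E=\{Y_\mu=z\}$ has probability greater than $(1+\eta)\mu(z)$.

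Condition on $\mathcal E$. Let $Y'_\nu$ equal $Y_{\mu[z,\nu]}$ if this node is in the copy at $z$, and let it be the root of that copy otherwise. This projection does not increase distances, so

$$\mathbb E[d(Y'_\nu,Y'_{\nu'})\mid\mathcal E]\le\frac{C\mu(z)W(\nu,\nu')}{\Pr[\mathcal E]}\le C\,W(\nu,\nu').$$

We have $W(\mu,\mu[z,\nu])\le\mu(z)|X_i|$, and support points outside the copy are at distance at least $R_i$ from $z$. By Markov's inequality, the conditional probability of falling outside the copy is at most $C|X_i|/R_i=\eta\varepsilon^i/4$. The projection adds this probability only to the root, where $\nu$ is at least $\varepsilon^i$. Hence, for every $x$,

$$\Pr[Y'_\nu=x\mid\mathcal E]\le\Big(\frac{\alpha}{1+\eta}+\frac\eta4\Big)\nu(x)\le\frac{\alpha\,\nu(x)}{1+\eta/2}.$$

This proves the claim.

Put $J=2C/\eta$. Applying the claim $J$ times shows that an $(\alpha,C)$-rounding of $\mathcal F_J$ needs $\alpha\ge(1+\eta/2)^J>C$.

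The branching depth of $X_J$ is at most $(h+1)J=2^{O(C)}$. For $i<J$,

$$|X_{i+1}|\le|X|(R_i+|X_i|)\le\frac{5C|X|}{\eta\varepsilon^J}\,|X_i|.$$

Therefore $\log|X_J|=O(J^2h)=2^{O(C)}$. □

We use the following result of [13]. *If a metric labeling instance has integrality ratio $\tau$ for the earthmover relaxation, then, assuming the UGC, it is NP-hard to approximate metric labeling on the same label metric within any constant smaller than $\tau$.*

**Theorem 1.** *For every integer $C\ge1$ there is a tree network with unit links, branching depth $2^{O(C)}$ and $2^{2^{O(C)}}$ nodes whose gap exceeds $C$. Assuming the UGC, it is NP-hard to approximate Eq. 1 within a factor $C$ on this fixed network.*

**Proof.** Take the tree and the family of Lemma 4. As the joint law of $(Y_\mu)$ varies, the left-hand sides of Eq. 3 range over a polytope. This polytope is disjoint from the closed convex set of vectors bounded above by the right-hand sides with $\alpha=C$.

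A rational linear functional separates the two sets strictly. Its coefficients are nonnegative, because the second set is unbounded below in every coordinate.

Create one process for each member of the family, and use the coefficients as the prices and the traffic volumes. Every assignment then costs more than $C$ times the fractional solution that gives each process its own distribution. The hardness follows from [13]. □

### B. Approximation Ratio

We return to the notation of Section IV. The first lemma reduces the analysis of CRA to that of its sampler.

**Lemma 5.** *With a sampler of quality $(\eta,H,V)$, where $\eta\le1$, CRA is an $\big(\alpha,\ \alpha\cdot O(H+V\log(2\lambda))\big)$-rounding for $\alpha=(1+\eta)^\lambda$.*

**Proof.** Each recursive call enters a new part, so the recursion has depth at most $\lambda$. The bound on the probabilities follows from (P1).

*Cells are small.* Consider the path from the top of a cell $R$ to a node $v\in R$. Its weight is below one, so its eligible links have total length at most $y(v)/18$. Group its other links by the part of their lower ends. If $v'$ is the lowest such end in a group, the group has total length at most $s(v')\le y(v)/(18\lambda)$. Thus $y(v)-y_R\le y(v)/9$, which gives

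$$\mathrm{rad}(R)\le y_R/8\le\mathrm{rad}(S)/8.\qquad\text{Eq. 8}$$

*Arbitrary inputs.* Nodes in distinct items $z,z'$ are within distance $2\hat d(z,z')$. Conditioned on the cells, we therefore have

$$\mathbb E\,d(Y_\mu,Y_\nu)\le2\,\mathbb E\hat d+(1+\eta)\sum_R\min(\mu(R),\nu(R))\,\mathbb E\,d(Y_{\mu_R},Y_{\nu_R}).\qquad\text{Eq. 9}$$

Induction now gives

$$\mathbb E\,d(Y_\mu,Y_\nu)\le4V\,\mathrm{rad}(S)\|\mu-\nu\|.\qquad\text{Eq. 10}$$

Indeed, (P4) bounds the first term of Eq. 9 by half of this quantity. Eq. 4, Eq. 8 and the induction hypothesis bound the second term by the other half.

*One link.* An optimal transport decomposes into transfers across single links. It therefore suffices to treat a transfer of mass $\varepsilon$ across a link of length $\ell$ with lower end $v$. There are three cases.

**(i)** The link is inside a cell $R$. Both runs select the same item. By Eq. 9, the cost is at most $(1+\eta)\mu(R)$ times that of a transfer of mass $\varepsilon/\mu(R)$ in $R$.

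**(ii)** The link is on the spine. The cost is at most $2H\varepsilon\ell$.

**(iii)** The link is cut. Its ends lie in items with the same foot and with heights at most $y(v)$. By (P3), Eq. 4 and Eqs. 8–10, the cost is at most $8V\varepsilon y(v)$. If the link leaves the spine, then $y(v)=\ell$. Otherwise it is cut only when it is eligible, and then with probability at most $18\ell/y(v)$.

In successive calls, $y(v)$ falls by a factor of at least 8, while $s(v)$ stays fixed. Eligibility requires $s(v)\le y(v)\le18\lambda s(v)$, so it holds in at most $1+\log_8(18\lambda)$ calls. Unrolling case (i) bounds the expected cost by

$$\alpha\varepsilon\ell\,\big(2H+8V+144V(1+\log_8(18\lambda))\big).\qquad\square$$

**Lemma 6.** *The single-foot sampler has quality $(0,O(1),O(1))$.*

**Proof.** The selection probabilities are exact. For items at different points, $\hat d$ is at most three times the distance between the points. The expected distance between the selected points equals the transport cost on the line.

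Consider the cells placed at distance $2^i$ beyond the foot, and let $\delta$ be the $\ell_1$ difference of the inputs on these cells. By Eq. 4, both runs select this point but different cells with probability at most $2\delta$. In that case $\hat d\le2^{i+1}$. These two bounds give (P2)–(P4). □

We now analyze the lottery sampler. A direct computation shows that the factor $g$ by which a lottery multiplies the mass of a lower item $z$ satisfies

$$\mathbb E\,g\le1-Da\,k(x_z).\qquad\text{Eq. 11}$$

**Lemma 7.** *The lottery sampler satisfies (P1).*

**Proof.** Follow $(1+D)m(z)$ through the intervals that lead to $I_z$. At a proper ancestor of $I_z$, the new bias $D'$ is independent of the winner, and $\mathbb E[1+D']\le1+D+Da\,k(x_z)$. By Eq. 11, the expectation of $(1+D)m(z)$ does not increase. At $I_z$, the expected final mass of $z$ is at most $(1+D)m(z)$. □

**Lemma 8.** *Run one lottery on $m$ and $m'$ with the same bias, obtaining $M$ and $M'$. Primes refer to the second run.*

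*(a) $\mathbb E\|M-M'\|\le20\|m-m'\|$ and $|a-a'|Z\le\|m-m'\|$.*

*(b) Suppose that $m'$ arises from $m$ by moving mass $\varepsilon$ from a spine node $x$ to a spine node $x'$, with $\delta=\varepsilon(k(x')-k(x))\ge0$. Let $g$ be the multiplier of $x$ in the first run, and obtain $M''$ from $M$ by moving mass $\varepsilon g$ from $x$ to $x'$. Then $\mathbb E\|M''-M'\|\le38a\delta$ and $0\le(a-a')Z'\le a\delta$.*

**Proof.** Let $p$ list the own stakes and $Z$, each divided by $\sigma$. We regard an empty pot as going to the lower items. The formulas for the winning probabilities show that the two runs have different outcomes with probability at most $4\|p-p'\|$.

(a) Put $\delta_0=\|m-m'\|$. By Eq. 4, $\|p-p'\|\le2\delta_0/\max(\sigma,\sigma')$. Since $|a-a'|\le\|p-p'\|/2$, the second claim follows.

For the first claim, assume $\sigma\ge\sigma'$. The unstaked masses differ by at most $\delta_0$. Different outcomes contribute at most $(8\delta_0/\sigma)\cdot2\sigma=16\delta_0$. With equal outcomes, the difference between the pot sizes contributes at most $\delta_0$. When the lower items win in both runs, which has probability at most $Z/\sigma$, their different shares add at most $2\sigma\delta_0/Z$. The total is at most $20\delta_0$.

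(b) The case $t=0$ is trivial. Otherwise $Z'=Z+\delta$ and $a-a'=a\delta/\sigma'$, which gives the second claim. For the first claim there are three cases.

- The same own item wins in both runs with probability at most $2a$. Then $\|M''-M'\|\le2\delta$.
- The lower items win in both runs with probability at most $Z/\sigma$. Then $\|M''-M'\|\le2t\delta/Z'$ by Eq. 4.
- The outcomes differ with probability at most $8a\delta/\sigma'$. Both $M''$ and $M'$ are within $2\sigma'$ of $m'$.

These cases contribute at most $4a\delta$, $2a\delta$ and $32a\delta$. □

We need a distance between runs that adds up over intervals. An *input at $I$* consists of masses on its own and lower items, a bias, and a real offset $u$. Run all lotteries in $I$ and its descendants. Starting at $u$, lay out the final masses in order as consecutive segments $Q_z$. Let $F(x)$ be $u$ plus the final mass of the items with $c_z\le x$. For two inputs, define the pseudometric

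$$\rho_I=\int_I|F(x)-F'(x)|\,dx+\sum_z|I_z|\cdot|Q_z\,\triangle\,Q'_z|.\qquad\text{Eq. 12}$$

It has three useful properties.

First, $\rho_I$ is the sum of the terms of the own items and the values $\rho_{I'}$ of the children, with their induced offsets.

Second, at the top interval, $\mathbb E\hat d\le2\,\mathbb E\rho_I$. This holds because $\hat d(z,z')\le|c_z-c_{z'}|+\frac32(|I_z|+|I_{z'}|)$.

Third, changing only the offset by $\delta$ gives $\rho_I\le5|I|\delta$. To see this, note that each home has at most one own item with positive final mass, and that a winning item empties the middle half of its home. The middle halves of the surviving items' homes are therefore disjoint, so the lengths of these homes sum to at most $2|I|$.

**Lemma 9.** *Inputs at $I$ with the same bias and offset satisfy $\mathbb E\rho_I\le320|I|\,\|m-m'\|$. Changing only the bias costs at most $640|I|\,\|m\|$.*

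**Proof.** The second statement follows from the first by comparing both inputs with zero mass. We prove the first by induction on the level, where level zero is immediate.

Suppose first that the children have equal biases in the two runs. After the lottery, the own items contribute at most $2|I|\,\|M-M'\|$. The changes in the children's offsets contribute at most $5|I|\,\|M-M'\|$. With the induction hypothesis, the total is at most

$$(7+320/B)\,|I|\,\|M-M'\|\le15|I|\,\|M-M'\|.\qquad\text{Eq. 13}$$

The bias of a child $I'$ differs between the runs with probability at most $|a-a'|\kappa(I')$, independently of the winner. By Eq. 11, the expected mass in $I'$ has not increased. Changing the biases therefore costs at most $640(|I|/B)|a-a'|Z$. By Lemma 8(a), the overall coefficient is at most $300+640/B\le320$. □

**Lemma 10.** *The lottery sampler has quality $\big(\eta,\ O(B\log(2/\eta)),\ O(B)\big)$.*

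**Proof.** Lemma 7 gives (P1), and Lemma 9 gives (P4).

For (P3), assume $I_z\subseteq I_{z'}$. At every proper ancestor of $I_{z'}$, the two runs have the same lottery and apply the same multiplier to $z$ and $z'$. The expected mass of the transfer remains at most $\varepsilon$. Now apply Lemma 9 at $I_{z'}$, whose length is at most $By_{z'}$.

For (P2), let mass $\varepsilon$ move across a spine link $xx'$ of length $\ell$.

*The link crosses a boundary.* Suppose that $x$ and $x'$ lie in adjacent intervals of a common length at least $\ell$. As long as this length is at least $B\ell$, the two nodes lie in the children next to the boundary, where $k=0$. The lotteries then coincide, and the same situation recurs one level down. No other item lies between these two children in the order. Once the length is below $B\ell$, Lemma 9 and the offset bound apply. The total cost is at most

$$645B\varepsilon\ell.\qquad\text{Eq. 14}$$

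*The link is inside $I$.* Put $\phi(D)=1+\log_2(1/D)$. Let $n_I$ count the levels $j$ below that of $I$ with $\ell\le B^j\le2N\ell$. We show by induction that

$$\mathbb E\rho_I\le2000B\varepsilon\ell\,\big(\phi(D)+2^{1-q}n_I\big).\qquad\text{Eq. 15}$$

If $|I|<B\ell$, this follows from Lemma 9. Otherwise, by symmetry, assume $k(x)\le k(x')$ and use the notation of Lemma 8(b).

We pass from $M$ to $M''$ and then to $M'$, keeping the child biases of the first run, and finally change the biases. By Lemma 8(b), Lemma 9 and Eq. 13, the last two changes together cost at most

$$(15\cdot38+640/B)\,|I|a\delta\le600|I|a\delta.$$

The first change is a transfer of mass $\varepsilon g$ across the same link. It does not move the segment of a winning own item. Indeed, if the link crosses the center of $I$, then $k(x)=1$, and $g=0$ whenever such an item wins.

If $x$ and $x'$ lie in different children, then $\delta\le2\varepsilon\ell B/|I|$. With Eq. 14 and $\mathbb Eg\le1$, the total is at most $1845B\varepsilon\ell$, which proves Eq. 15.

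If they lie in the same child $I'$, Eq. 5 gives

$$600|I|a\delta\le600B\varepsilon\ell\,\big(a\kappa(I')+2^{1-q}(n_I-n_{I'})\big).$$

The bias $D'$ of that child satisfies

$$\mathbb E[g\,\phi(D')]\le\phi(D)-a\kappa(I').$$

For $D<1$, this holds because $\mathbb Eg\le1$ and the bias independently doubles with probability $a\kappa(I')$. For $D=1$, it follows from Eq. 11. Applying the induction hypothesis to the transfer in $I'$ completes the proof of Eq. 15.

Finally, $n_I\le\log_2(4N)\le2^q$, so Eq. 15 at the top interval gives (P2). □

**Theorem 2.** *On an uncapacitated tree with $N\ge16$ nodes and branching depth $b$, CRA provides:*

*(a) a $(1,O(\log(b+2)))$-rounding;*

*(b) for every $0<\gamma\le1$, a $\big(1+\gamma,\ O(\log\log N\cdot(\log\log N+\log(1/\gamma)))\big)$-rounding.*

*Hence it approximates Eq. 1, in expectation and relative to Eq. 2, within $O\big(\min\{\log(b+2),(\log\log N)^2\}\big)$.*

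**Proof.** For (a), combine Lemmas 5 and 6 with the segment partition.

For (b), use the heavy-path partition, and let $\eta$ be the largest power of $1/2$ not exceeding $\gamma/(2\lambda)$. Then $(1+\eta)^\lambda\le1+\gamma$. Both $B$ and $\log(2\lambda)$ are $O(\log\log N)$, so the claim follows from Lemmas 5 and 10. □

**Corollary 1.** *As $b$ and $N$ grow, the worst-case gap is:*

- *$\Theta(\log b)$ over trees of branching depth at most $b$;*
- *$\Theta(\log\log N)$ over trees with at most $N$ nodes and branching depth at most $\log_2N$;*
- *between $\Omega(\log\log N)$ and $O((\log\log N)^2)$ over all trees with at most $N$ nodes.*

*Assuming the UGC, the lower bounds are also NP-hardness factors.*

**Proof.** The upper bounds are those of Theorem 2. For the lower bounds, take $C$ in Theorem 1 to be a sufficiently small constant multiple of $\log b$ or of $\log\log N$, rounded down. □

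## VI. CONCLUSIONS

We determined the effect of node-dependent execution prices on process placement in uncapacitated trees of branching depth $b$. The problem is exactly solvable with equal prices, whereas its integrality gap with arbitrary prices is $\Theta(\log b)$. Under the UGC, the same factor limits every polynomial-time algorithm, and so it limits any extension of local migration that uses polynomial total computation.

Two questions remain open. The first is whether the $O((\log\log N)^2)$ bound for arbitrary trees can be lowered to $O(\log\log N)$. The second is whether the fractional solution can be computed using only local information, since the rounding itself needs only the network map and shared randomness.
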